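# Beyond the quadratic boundary: rate-optimal importance sampling for small-noise rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling based on a quadratic approximation of a Gaussian rare event was recently shown to have a coefficient of variation (CoV) of order $\varepsilon^{1/4}$ in the small-noise limit, provided the samples are conditioned to stay near the instanton. Under the same assumptions, we construct an exactly unbiased sampler whose CoV is $O(\varepsilon)$, without conditioning or truncation. It uses five evaluations of the forward map per sample and no further derivatives. The Kullback–Leibler divergence of the target from the proposal drops from order $\varepsilon^{1/2}$ to $O(\varepsilon^2)$. These results extend to infinite-dimensional Gaussian spaces. In $\mathbb R^N$, the CoV is at most $C\varepsilon N^2$ while $\varepsilon N^2$ stays bounded. We also prove that the rate is optimal. For $C^{k,1}$ forward maps, the minimax relative error with $M$ evaluations is of order $\varepsilon^{(k-1)/2}M^{-1/2-(k+1)/(N-1)}$. Even for cubic polynomials, an error $o(\varepsilon)$ requires at least $\binom{N+1}{3}$ evaluations.

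## 1. Introduction

When the noise in a Gaussian model is small, a rare event occurs mostly near one point, the *instanton*. Replacing the event boundary by its quadratic approximation at this point gives the closed-form estimate of the second-order reliability method (SORM) [5]. Its relative error is $O(\varepsilon)$, where $\varepsilon$ is the noise variance, and additional computation does not reduce it. Instanton-based importance sampling (IBIS) uses the same geometry to produce unbiased estimates.

Li, Reimann, Schorlepp, and Stadler [13] recently introduced *pecan IBIS*, which samples on both sides of the quadratic boundary. They prove that its coefficient of variation (CoV) is of order $\varepsilon^{1/4}$. This statement concerns a truncated estimator, conditioned on a bounded tangential coordinate, and they leave the removal of this localization open. Moreover, at the rate $\varepsilon^{1/4}$ it takes of order $\varepsilon^{-3/2}$ samples just to match the accuracy of SORM. In this paper we remove the localization, improve the rate to $\varepsilon$, and show that no algorithm of bounded cost does better under the same assumptions.

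### 1.1. Motivating example: a cubic boundary

Let $\xi$ be standard Gaussian in $\mathbb R^2$ and consider the event

$$\sqrt\varepsilon\,\xi\in\{x_2\ge 1+\kappa x_1^3\},\qquad 0<|\kappa|\le 1/4.$$

The instanton is $(0,1)$, and the quadratic approximation of the boundary is the line $x_2=1$. The region between this line and the true boundary has mass of order $\sqrt\varepsilon$ relative to the event, and its position depends on the sign of $\kappa$. A proposal that does not see this sign cannot have a CoV below order $\varepsilon^{1/4}$ for both signs (Proposition 4.3). With an exponential density below the line, the CoV of pecan IBIS without localization even diverges as $\varepsilon\downarrow0$ [13, Appendix A].

Our sampler, *secant IBIS*, probes the boundary while it draws each sample. In this example its CoV is asymptotic to $\frac12\sqrt{10170}\,\kappa^2\varepsilon$. Table 1 compares the general results.

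| Sampler | Evaluations per sample | CoV | Estimator analyzed |
|---|---|---|---|
| Mean shift [13] | 1 | $\asymp\varepsilon^{-1/4}$ | full, under extra assumptions |
| Mean shift with control variate [13] | 1 | $O(1)$ | truncated, under extra assumptions |
| Pecan IBIS [13] | 1 | $\asymp\varepsilon^{1/4}$ | truncated and localized |
| Defensive pecan IBIS (Proposition 3.3) | 1 | $O(\varepsilon^{1/4})$ | full |
| Secant IBIS (Theorem 3.1) | 5 | $O(\varepsilon)$ | full |

*Table 1. Small-noise behavior of the single-sample CoV.*

### 1.2. Main questions and contributions

We first ask how small the CoV can be made at a cost per sample that is independent of noise level and dimension. Theorem 3.1 gives the rate $\varepsilon$, in finite or infinite dimension, and identifies the exact constant for $C^4$ forward maps. Theorem 3.2 gives a bound that is uniform in the dimension.

We next ask whether the localization in [13] can be removed without a new global condition on the event. It can: one additional mixture component suffices, both for our sampler and for pecan IBIS with a heavy-tailed lower branch.

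Finally, we ask what is possible for arbitrary algorithms, which may be biased, adaptive, and randomized. Theorem 4.1 determines the minimax error jointly in $\varepsilon$ and the number of evaluations, for every smoothness class $C^{k,1}$ with $k\ge3$. Theorem 4.2 shows that extra smoothness cannot improve the rate $\varepsilon$ at a dimension-independent cost.

### 1.3. Related literature

Besides [13], the closest work is that of Wang, Katsevich, and Tong [18]. Building on [11], they independently propose essentially the same sampler, with a fixed mixture weight. They give an explicit non-asymptotic bound on its relative mean squared error, restricted to the event that all samples lie in a local region. The generically leading dimension-dependent term in that bound is of order $(\varepsilon N^2)^{1/2}$. Theorem 3.2 bounds the unrestricted relative variance by $C(\varepsilon N^2)^2$. On the other hand, [18] tracks the boundary geometry more explicitly than we do, and it needs only membership tests, whereas we use values of the forward map. Our Lemma A.3 follows their splitting into a central ball and its complement.

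Each component of our sampler has a precedent. Locating the boundary along lines parallel to the instanton goes back to Hohenbichler and Rackwitz [10] and Maes, Breitung, and Dupuis [14]. The weighted choice between a Gaussian sample and its reflection is the symmetrization of Goodman, Lin, and Morzfeld [7]. For smooth target densities, they show by Laplace expansion that it reduces the weight variance from order $\varepsilon$ to $\varepsilon^2$, and our constant (3.2) is an analogue of theirs. The same device underlies skew-symmetric posterior approximations [16, 19, 20]. Defensive mixtures are developed in [9, 15]; see [2] for a recent use with rare events. Our defensive component plays the role of Harbitz's sampling outside the sphere through the design point [8]. Our contribution is a combination of these ideas that has fixed cost and provably works for a discontinuous target with unknown support.

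For the minimax results we use Bakhvalov's methods [1] and the treatment of adaptive linear information in [17]. Optimal rates for a fixed failure probability with a Lipschitz forward map are studied in [3].

### 1.4. Organization

Section 2 defines the problem and the sampler. Section 3 states the error bounds, Section 4 their optimality, and Section 5 their limitations. Proofs are in Appendices A and B.

## 2. Problem formulation and the secant IBIS estimator

### 2.1. Setting and assumptions

Let $\xi$ be standard Gaussian in $\mathcal E=\mathbb R^N$, $N\ge2$, with Euclidean norm $\|\cdot\|$. We also allow $N=\infty$. In that case $\xi$ is a centered Gaussian element with full support in a separable Banach space $\mathcal E$, and $\|\cdot\|$ is the Cameron–Martin norm, equal to $\infty$ off the Cameron–Martin space. Gradients and orthogonality refer to $\|\cdot\|$.

Smoothness is measured in the norm $|\cdot|$ of $\mathcal E$, scaled so that $|\cdot|\le\|\cdot\|$. For $N<\infty$ we take $|\cdot|=\|\cdot\|$. The number $N_*:=\max\{1,\mathbb E|\xi|^2\}$ is always finite, and it equals $N$ if $N<\infty$.

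Let $F:\mathcal E\to\mathbb R$ be Borel, let $z>F(0)$, and put $A=\{F\ge z\}$. Write $\pi_\varepsilon$ for the law of $\sqrt\varepsilon\xi$, $P_\varepsilon=\pi_\varepsilon(A)$ for the probability of interest, and $\pi_{\varepsilon,z}=\pi_\varepsilon(\cdot\mid A)$ for the target. If $\pi_\varepsilon\ll\mu$ and $\eta\sim\mu$, then $Z=\mathbf 1_A(\eta)\frac{d\pi_\varepsilon}{d\mu}(\eta)$ has mean $P_\varepsilon$, and

$$\operatorname{CoV}(Z)^2:=\frac{\operatorname{Var}Z}{P_\varepsilon^2}=\chi^2(\pi_{\varepsilon,z}\|\mu)\ \ge\ \mathrm{KL}(\pi_{\varepsilon,z}\|\mu).\tag{2.1}$$

**Assumption 2.1.**

1. The set $A$ is closed, and $\|\eta\|$ has a unique minimizer $\eta_z$ on $A$, with $r:=\|\eta_z\|<\infty$.
2. Near $\eta_z$, the map $F$ is three times Fréchet differentiable with Lipschitz third derivative, and $F'(\eta_z)\neq0$. Hence $F(\eta_z)=z$ and $\eta_z=\lambda\nabla F(\eta_z)$ for some $\lambda>0$.
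3. The operator $G=\operatorname{Id}-\lambda H$ on $\eta_z^\perp$ is positive definite, where $H$ is the Hessian of $F$ at $\eta_z$ projected onto $\eta_z^\perp$.

For $N<\infty$, this is the basic assumption of [13, §2.1], except that we need smoothness only near $\eta_z$. For $N=\infty$, the smoothness requirement holds, for example, for smooth endpoint observables of additive-noise SDEs with smooth drift that are solvable for every continuous driving path.

Put $e_z=\eta_z/r$ and $\mathcal E_\perp=\ker F'(\eta_z)$. We use the coordinates

$$\eta=\eta_z+\frac tr\,e_z+y,\qquad t=\varepsilon s\in\mathbb R,\qquad y=\sqrt\varepsilon\,u\in\mathcal E_\perp,\tag{2.2}$$

and define

$$\Psi(t,y)=\lambda\,(F(\eta)-z),\qquad b(y)=-\tfrac\lambda2F''(\eta_z)[y,y].$$

Near $\eta_z$, the boundary of $A$ is a graph $t=\psi(y)=b(y)+c_3(y)+O(|y|^4)$, where $c_3$ is a cubic form (Lemma A.1). If $F$ is $C^4$ near $\eta_z$, we write $c_4$ for the quartic Taylor term of $\psi$.

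Let $\gamma=\mathcal N(0,G^{-1})$ on $\mathcal E_\perp$. Expectations of functions of $u$ are taken under $\gamma$. We have the exact identity

$$\pi_\varepsilon(ds,du)=D_\varepsilon\,e^{b(u)}f(s)\,ds\,\gamma(du),\qquad f(s)=e^{-s-\varepsilon s^2/(2r^2)},\tag{2.3}$$

where $D_\varepsilon=(2\pi r^2\det G/\varepsilon)^{-1/2}e^{-r^2/(2\varepsilon)}$ is the SORM estimate. We write $\Lambda(x)=\int_x^\infty f(s)\,ds$, which is a rescaled normal tail function.

To track constants, fix $K\ge2$ with the following properties: $K^{-1}\le r\le K$; $G\succeq K^{-1}\operatorname{Id}$; and on $\{|t|,|y|\le K^{-1}\}$, the first three derivatives of $\Psi$ and the Lipschitz constant of the third are at most $K$, with respect to the norm $|t|+|y|$. Statements that are uniform in $F$ also use a quantitative form of the uniqueness of the instanton:

$$\|\eta\|^2\ge r^2+K^{-1}\min\{1,\|\eta-\eta_z\|^2\}\qquad\text{for all }\eta\in A.\tag{2.4}$$

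For $N<\infty$, Assumption 2.1 implies (2.4) once $K$ is large enough. This follows from the second-order condition near $\eta_z$ and from compactness elsewhere.

### 2.2. The sampler

The proposal has three components. They treat the normal direction, the tangential directions, and the part of $A$ far from the instanton.

#### 2.2.1. A one-sided secant step

Given $y$ and a starting value $t_0$, abbreviate $\Psi(t)=\Psi(t,y)$ and set

$$t_1=t_0-\Psi(t_0),\qquad t_2=t_1-\Psi(t_1)/\beta,\qquad \mathcal S(t_0,y)=t_2-2\,\Psi(t_2)_+.\tag{2.5}$$

Here $\beta=\max\{\frac12,\frac{\Psi(t_1)-\Psi(t_0)}{t_1-t_0}\}$, with $\beta=1$ if $t_1=t_0$. The map $\mathcal S$ is defined for all inputs and costs three evaluations of $F$. Near the instanton, its last step puts the result just below the true boundary, so no separate lower branch is needed. We set

$$\hat s(u)=\varepsilon^{-1}\mathcal S\big(\varepsilon s_0(u),\sqrt\varepsilon u\big),\qquad\text{with starting value } s_0=b.\tag{2.6}$$

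#### 2.2.2. A weighted reflection

Define

$$a(u)=\frac{\Psi(\varepsilon b(u),\sqrt\varepsilon u)-\Psi(\varepsilon b(u),-\sqrt\varepsilon u)}{2\varepsilon},\qquad q(u)=\frac{e^{a(u)}}{\cosh a(u)}.$$

Since $a$ is odd, $q(u)+q(-u)=2$. Thus $q$ is a probability density with respect to $\gamma$. It is sampled by drawing $u\sim\gamma$ and reflecting it with probability $1-q(u)/2$. The local proposal is

$$\mu^{\rm loc}(ds,du)=\frac{\mathbf 1_{\{s\ge\hat s(u)\}}f(s)}{\Lambda(\hat s(u))}\,ds\;q(u)\,\gamma(du).\tag{2.7}$$

Given $u$, the law of $s$ is a one-dimensional truncated Gaussian.

#### 2.2.3. A defensive component

Distant parts of $A$ can dominate the variance even when they contribute little to $P_\varepsilon$ [6]. Fix an orthonormal basis whose coordinate functionals are continuous on $\mathcal E$, and let $\Pi_n$ project onto the first $n=\min\{N,\lceil\varepsilon^{-2/3}\rceil\}$ coordinates. Let $\nu$ be the law of $\Pi_n\xi+\sqrt\varepsilon(\xi-\Pi_n\xi)$. Then

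$$\frac{d\nu}{d\pi_\varepsilon}(\eta)=\varepsilon^{n/2}\exp\Big(\frac{1-\varepsilon}{2\varepsilon}\|\Pi_n\eta\|^2\Big).\tag{2.8}$$

The secant IBIS proposal is $\mu_\varepsilon=(1-w)\mu^{\rm loc}+w\nu$ with $w=\varepsilon^3$. Its estimator is

$$Z_\varepsilon=\mathbf 1_A(\eta)\left[(1-w)\frac{q(u)\mathbf 1_{\{s\ge\hat s(u)\}}}{D_\varepsilon e^{b(u)}\Lambda(\hat s(u))}+w\frac{d\nu}{d\pi_\varepsilon}(\eta)\right]^{-1}.\tag{2.9}$$

**Algorithm 1 (one sample of secant IBIS).**

1. With probability $w$, draw $\eta\sim\nu$, read off $(s,u)$ from (2.2), compute $a(u)$ and $\hat s(u)$, and go to step 4.
2. Otherwise, draw $u\sim\gamma$, compute $a(u)$, and replace $u$ by $-u$ with probability $1-q(u)/2$.
3. Compute $\hat s(u)$, draw $s$ with density proportional to $f$ on $[\hat s(u),\infty)$, and form $\eta$.
4. Evaluate $F(\eta)$ and return (2.9).

Computing $a(u)$ takes two evaluations of $F$, one of which is reused in (2.6). The total is therefore five. The precomputed data, $\eta_z$, $\lambda$, and $H$, are the same as for pecan IBIS.

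## 3. Coefficient of variation and Kullback–Leibler divergence

### 3.1. Secant IBIS

**Theorem 3.1 (CoV and KL divergence of secant IBIS).** *Let Assumption 2.1 hold, with $2\le N\le\infty$. For every $\varepsilon\in(0,1)$, the estimator $Z_\varepsilon$ is nonnegative, bounded, and unbiased. As $\varepsilon\downarrow0$,*

$$\operatorname{CoV}(Z_\varepsilon)=O(\varepsilon),\qquad \mathrm{KL}(\pi_{\varepsilon,z}\|\mu_\varepsilon)=O(\varepsilon^2).\tag{3.1}$$

*If $F$ is $C^4$ near $\eta_z$, then*

$$\frac{\operatorname{CoV}(Z_\varepsilon)^2}{\varepsilon^2}\longrightarrow\operatorname{Var}_\gamma(Q),\qquad Q=\frac12c_3^2-c_4-\frac{b^2+2b}{2r^2}.\tag{3.2}$$

Since nothing is localized, the average of $M$ samples has relative root mean squared error at most $C\varepsilon/\sqrt M$ for all $M$ simultaneously. In the example of §1.1 we have $Q=\kappa^2u^6/2$ with $u$ standard normal, which gives the constant stated there.

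The rate has a short explanation. Relative to $\gamma$, the tangential marginal of the target has density $1-\sqrt\varepsilon c_3(u)+O(\varepsilon)$. The factor $q$ reproduces the odd term without computing $c_3$. For fixed $u$, the secant step misses the boundary by $O(\varepsilon^{5/2})$ in the variable $s$, and the samples lost in this gap add only the same order to the relative variance.

The proof also tracks the dimension.

**Theorem 3.2 (Uniform bound in growing dimension).** *Let $N<\infty$, and let Assumption 2.1 and (2.4) hold with constant $K$. There are $C,\varepsilon_0>0$, depending only on $K$, such that*

$$\operatorname{CoV}(Z_\varepsilon)\le C\,\varepsilon N^2\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }\varepsilon N^2\le K.$$

This range includes the pre-asymptotic regime $\varepsilon N^2\asymp1$ emphasized in [18].

### 3.2. Pecan IBIS without localization

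Fix $\alpha>0$ and a probability density $g$ on $(0,\infty)$. The pecan proposal $\mu^{\rm pec}$ draws $u\sim\gamma$. With probability $1-\alpha\sqrt\varepsilon$ it sets $s=b(u)+E$ with $E\sim\mathrm{Exp}(1)$. Otherwise it sets $s=b(u)-\sqrt\varepsilon E'$ with $E'\sim g$.

For this proposal alone, removing the localization calls for a heavy-tailed $g$ and an additional global condition on $A$ [13, §6]. Adding the component $\nu$ makes the global condition unnecessary, still at one evaluation per sample.

**Proposition 3.3 (Defensive pecan IBIS).** *Let Assumption 2.1 hold, with $2\le N\le\infty$, and suppose $g(x)\ge c(1+x)^{-p}$ for some $c,p>0$. The unbiased estimator with proposal $(1-\varepsilon)\mu^{\rm pec}+\varepsilon\nu$ satisfies*

$$\operatorname{CoV}^2\le\Big(\alpha+\frac{D_g}\alpha-m_1\Big)\sqrt\varepsilon+o(\sqrt\varepsilon),$$

*where $m_1=\mathbb E[(c_3)_+]$ and $D_g=\mathbb E\int_0^{(c_3)_-}dx/g(x)<\infty$.*

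This is the constant of [13, §3.3] with localization radius $R=\infty$.

## 4. Optimality of the rates

Let $N<\infty$. An *algorithm with budget $M$* receives $\varepsilon$, $z$, $\eta_z$, and the gradient and Hessian of $F$ at $\eta_z$. It evaluates $F$ at no more than $M$ points, chosen adaptively and possibly at random, and returns a number $\widehat P$. Computations that do not involve $F$ are free. The error of the algorithm is $\operatorname{err}=(\mathbb E(\widehat P/P_\varepsilon-1)^2)^{1/2}$.

### 4.1. The minimax rate

For an integer $k\ge3$, let $\mathcal F_k(K)$ be the class of problems $(F,z)$ that satisfy Assumption 2.1 and (2.4) with constant $K$, and for which the bounds on $\Psi$ extend to its first $k$ derivatives and the Lipschitz constant of the $k$th. The smoothness assumed in [13] is $k=3$.

**Theorem 4.1 (Minimax error).** *Fix $N\ge2$, $k\ge3$, and $K\ge2$. There are $\varepsilon_0,M_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $M_0\le M\le\exp(\varepsilon^{-1/4})$,*

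$$\inf_{\text{budget }M}\ \sup_{\mathcal F_k(K)}\operatorname{err}\ \asymp\ \varepsilon^{(k-1)/2}\,M^{-\frac12-\frac{k+1}{N-1}}.$$

*All constants depend only on $N,k,K$. The upper bound is attained by an unbiased importance sampler. The lower bound holds for all $M\ge1$ and $\varepsilon\le1$, even if each evaluation also returns all derivatives of $F$.*

Taking $k=3$ shows that the rate in (3.1) is optimal at any bounded cost. The sampler behind the upper bound is of the form (2.7). It spends half of its budget on a better starting value $s_0$ and a better tangential density $q$.

### 4.2. A dimension barrier

For $k>3$, Theorem 4.1 gives rates better than $\varepsilon$, but $M_0$ grows with $N$. This is unavoidable. For a cubic form $T$ on $\mathbb R^{N-1}$ with $|T(y)|\le\|y\|^3/4$, let

$$F_T(y,x)=x-T(y),\qquad z=1.\tag{4.1}$$

All these problems satisfy Assumption 2.1 and have the same instanton, gradient, and Hessian.

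**Theorem 4.2 (Cost of beating the rate $\varepsilon$).** *Suppose that for each $\varepsilon$ an algorithm with budget $M<\binom{N+1}3$ is given. Then there is a problem (4.1), independent of $\varepsilon$, for which*

$$\limsup_{\varepsilon\downarrow0}\ \operatorname{err}/\varepsilon>0.$$

*If evaluations also return gradients, the same holds for $M<N(N+1)/6$.*

For $N=4000$, as in the examples of [13], the first threshold exceeds $10^{10}$.

### 4.3. Proposals that do not probe the boundary

The last result explains why we use additional evaluations of $F$.

**Proposition 4.3.** *Let $T\ne0$ be as in (4.1), and let $\pi^\pm$ be the targets for $F_{\pm T}$. For any probability measures $\mu_\varepsilon$,*

$$\max_\pm\mathrm{KL}(\pi^\pm\|\mu_\varepsilon)\ge\big(\tfrac12\mathbb E[T_+]-o(1)\big)\sqrt\varepsilon.$$

By (2.1), a proposal determined by second-order data at the instanton therefore cannot have a CoV of $o(\varepsilon^{1/4})$ on all problems.

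## 5. Discussion and outlook

Five evaluations per sample give an unbiased estimator whose single-sample error has the order of the SORM error. No dimension-independent budget improves this order.

Our results are theoretical, and we have not tested the sampler numerically. The constants are not optimized, and the cost model ignores floating-point error. It also treats as free the Gaussian integral that normalizes the proposal in Theorem 4.1. Secant IBIS needs no such integral. Theorem 3.1 covers the infinite-dimensional problem itself, but we do not analyze its discretization. Multiplicative noise, for which Fréchet smoothness generally fails, and degenerate instantons remain open.

## Appendix A. Proofs for Section 3

Unless stated otherwise, $C$, $c$, $\delta$, and $\varepsilon_0$ are positive constants depending only on $K$, and $\varepsilon\le\varepsilon_0$. We use the following standard facts about centered Gaussian measures [4, 12].

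- **(G1)** Closed Cameron–Martin balls are compact in $\mathcal E$. For closed $S$, $\limsup_{\varepsilon\downarrow0}\varepsilon\log\pi_\varepsilon(S)\le-\frac12\inf_S\|\eta\|^2$.
- **(G2)** If a measurable function $\varphi$ is $l$-Lipschitz along the Cameron–Martin space, then $\mathbb P(\varphi-\mathbb E\varphi>x)\le e^{-x^2/(2l^2)}$ for $x>0$.
- **(G3)** If the covariance of $X$ is dominated by that of $Y$, then $\mathbb E|X|^2\le\mathbb E|Y|^2$.
- **(G4)** A continuous bilinear form on $\mathcal E$ is trace class on the Cameron–Martin space. The expansion of $\xi$ in any orthonormal basis of that space converges almost surely in $\mathcal E$.

To verify (2.3), split $\xi$ into its standard normal component along $e_z$ and the independent remainder $\xi_\perp$. Let $\kappa_i<1$ be the eigenvalues of $\lambda H$. By (G4), $\sum|\kappa_i|<\infty$ and $b(\xi_\perp)=-\frac12\sum\kappa_i\xi_i^2$ with independent standard normal $\xi_i$. Hence $\gamma$ has density $(\det G)^{1/2}e^{-b}$ with respect to the law of $\xi_\perp$. Evaluating the $\mathcal N(0,\varepsilon)$ density at $r+\varepsilon s/r$, with Jacobian $\varepsilon/r$, gives (2.3).

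### A.1. Local estimates

**Lemma A.1 (Boundary expansion).** *For small $\delta$, the following hold on $\{|t|\le\delta,\ |y|\le2\delta\}$, with constants independent of $\delta$. First,*

$$|\partial_t\Psi-1|\le K(|t|+|y|)\le1/10.$$

*Second, $A$ coincides there with $\{t\ge\psi(y)\}$, where $\psi$ is $1$-Lipschitz and $|\psi(y)|\le C|y|^2\le\delta/8$. Third, for a cubic form $c_3$ of norm at most $C$,*

$$\Psi(b(y),y)=-c_3(y)+O(|y|^4),\qquad \psi(y)=b(y)+c_3(y)+O(|y|^4).$$

*Proof.* At the origin, $\Psi=0$, $\partial_t\Psi=1$, $\partial_y\Psi=0$, and $\frac12\partial_y^2\Psi[y,y]=-b(y)$. This gives the first claim, together with $|\Psi(0,y)|\le C|y|^2$ and $|\partial_y\Psi|\le3K\delta$. The intermediate value and implicit function theorems then give the second claim.

The map $y\mapsto\Psi(b(y),y)$ has a Lipschitz third derivative, and its Taylor polynomial of degree two vanishes. Let $-c_3$ be its cubic term. By the mean value theorem, $\Psi(b(y),y)=(b(y)-\psi(y))(1+O(|y|))$, which gives the expansion of $\psi$. ∎

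**Lemma A.2 (One-sided secant step).** *Let $|y|\le2\delta$, and suppose $\omega_0=t_0-\psi(y)$ satisfies $|\omega_0|\le\delta/2$. Then*

$$0\le\psi(y)-\mathcal S(t_0,y)\le\min\big\{|\omega_0|/2,\ C(|\omega_0|+|y|)\,\omega_0^2\big\}.$$

*Proof.* The case $\omega_0=0$ is trivial, so assume $\omega_0\ne0$. Put $\omega_i=t_i-\psi(y)$, and let $I\subset[-\delta,\delta]$ be the interval of radius $|\omega_0|$ around $\psi(y)$. For some $\zeta\in I$ we have $\omega_1=(1-\partial_t\Psi(\zeta))\omega_0$. Hence

$$|\omega_1|\le\min\{1/10,\ C(|\omega_0|+|y|)\}\,|\omega_0|.$$

Next, $\beta=\partial_t\Psi(\zeta')$ and $\omega_2=(1-\partial_t\Psi(\zeta'')/\beta)\,\omega_1$ for some $\zeta',\zeta''\in I$. Hence

$$|\omega_2|\le\min\{2/9,\ C|\omega_0|\}\,|\omega_1|.$$

If $\omega_2\le0$, then $\mathcal S=t_2$. Otherwise $\Psi(t_2)\in[0.9\,\omega_2,1.1\,\omega_2]$, so $\psi(y)-\mathcal S\in[0.8\,\omega_2,1.2\,\omega_2]$. In both cases $0\le\psi(y)-\mathcal S\le1.2|\omega_2|$. ∎

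Define

$$U=\{|t|<\delta,\ |y|<\delta\},\qquad B=\{u:\sqrt\varepsilon|u|<\delta\},\qquad s^*(u)=\psi(\sqrt\varepsilon u)/\varepsilon.$$

On $B$, Lemma A.1 gives $|s^*|\le C|u|^2$ and

$$s^*-b=\sqrt\varepsilon c_3+O(\varepsilon|u|^4),\qquad a=-\sqrt\varepsilon c_3+O(\varepsilon|u|^4).\tag{A.1}$$

Set $\Delta(u)=\sqrt\varepsilon|c_3(u)|+C_0\varepsilon|u|^4$. For a suitable $C_0=C_0(K)$, we have on $B$

$$\max\{|s^*-b|,|a|\}\le\Delta\le C\sqrt\varepsilon|u|^3\le C\delta|u|^2.\tag{A.2}$$

We now fix $\delta\le r^2/2$, depending only on $K$, so small that on $B$

$$12\Delta\le\frac{|u|^2}{16K},\qquad \Delta\le\frac{\delta}{4\varepsilon},\qquad |b|\le\frac\delta{2\varepsilon}.\tag{A.3}$$

We also need two properties of $\Lambda$:

$$-C\varepsilon(1+x^2)\le x+\log\Lambda(x)\le0\ \text{ for all }x,\qquad |(\log\Lambda)'(x)|\le2\ \text{ for }x\le\delta/\varepsilon.\tag{A.4}$$

The first follows from Jensen's inequality and the identity

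$$e^x\Lambda(x)=\int_0^\infty e^{-v}e^{-\varepsilon(x+v)^2/(2r^2)}\,dv.\tag{A.5}$$

For the second, note that $\Lambda(x)/f(x)\ge\int_0^\infty e^{-3v/2-\varepsilon v^2/(2r^2)}dv\ge1/2$ when $x\le\delta/\varepsilon$ and $\varepsilon$ is small.

**Lemma A.3 (Gaussian estimates).** *The function $e^{|u|^2/(16K)}$ is $\gamma$-integrable. For $p\ge1$,*

$$\mathbb E|u|^p\le C_pN_*^{p/2},\qquad \mathbb E|c_3|^p\le C_pN_*^p.$$

*If $\varepsilon N_*^2\le K$, then also $\mathbb E\Delta^p\le C_p(\sqrt\varepsilon N_*)^p$ and $\mathbb E[\mathbf 1_Be^{12\Delta}]\le C$.*

*Proof.* By (G3), $\mathbb E|u|^2\le KN_*$. Since $|h|\le\sqrt K\|G^{1/2}h\|$, a function that is $l$-Lipschitz for $|\cdot|$ satisfies (G2) under $\gamma$ with constant $l\sqrt K$. Put $\rho=2\sqrt{KN_*}$. Then $\gamma(|u|>x)\le e^{-x^2/(8K)}$ for $x\ge\rho$. Integrating this tail bound gives

$$\mathbb E\big[e^{|u|^2/(16K)}\mathbf 1_{\{|u|>\rho\}}\big]\le2.\tag{A.6}$$

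This proves the claims about $|u|$. By (A.3) and $|c_3|\le C|u|^3$, it also bounds the contributions of $\{|u|>\rho\}$ to $\mathbb E|c_3|^p$ and $\mathbb E[\mathbf 1_Be^{12\Delta}]$ by constants.

On $\{|u|\le\rho\}$, the form $c_3$ agrees with its composition $\tilde c$ with the radial retraction onto this ball. That retraction is odd and $2$-Lipschitz in any norm. So $\tilde c$ has mean zero and is $CN_*$-Lipschitz. By (G2),

$$\mathbb E|\tilde c|^p\le C_pN_*^p,\qquad \mathbb Ee^{12\sqrt\varepsilon|\tilde c|}\le Ce^{C\varepsilon N_*^2}.$$

Finally, $\varepsilon|u|^4\le C\varepsilon N_*^2$ on the ball. The remaining claims follow. ∎

### A.2. The region away from the instanton

Define

$$\Xi=D_\varepsilon^{-2}\int_{A\setminus U}\frac{d\pi_\varepsilon}{d\nu}\,d\pi_\varepsilon.$$

**Lemma A.4 (Defensive bound).** *Under Assumption 2.1, there are $c,\varepsilon_0>0$, depending on the problem, such that $\Xi\le e^{-c/\varepsilon}$ for $\varepsilon\le\varepsilon_0$. If $N<\infty$, (2.4) holds, and $\varepsilon N^2\le K$, then $c$ and $\varepsilon_0$ depend only on $K$.*

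*Proof.* The set $S=A\setminus U$ is closed and misses $\{\|\eta\|\le r\}$. By compactness of Cameron–Martin balls, it misses $\{\|\eta\|\le\rho\}$ for some $\rho>r$.

The closed sets $S_j=S\cap\{\|\Pi_j\eta\|\le\rho\}$ decrease in $j$, and their intersection contains no point with $\|\eta\|<\infty$. By compactness again, some $S_j$ misses $\{\|\eta\|\le2\rho\}$. Thus (G1) gives

$$\pi_\varepsilon(S)\le e^{-(\rho^2/2-o(1))/\varepsilon},\qquad \pi_\varepsilon(S_j)\le e^{-(2\rho^2-o(1))/\varepsilon}.$$

For small $\varepsilon$ we have $n\ge j$, and $\varepsilon^{-n}=e^{o(1/\varepsilon)}$. By (2.8),

$$D_\varepsilon^2\,\Xi\le\varepsilon^{-n/2}\Big(\pi_\varepsilon(S_j)+e^{-(1-\varepsilon)\rho^2/(2\varepsilon)}\pi_\varepsilon(S)\Big)\le e^{-(\rho^2-o(1))/\varepsilon}.$$

Since $D_\varepsilon^2=e^{-(r^2+o(1))/\varepsilon}$, the first claim follows.

In the second case, $n=N$ for small $\varepsilon$, and (2.4) gives $\|\eta\|^2\ge\rho^2:=r^2+\delta^2/K^3$ on $S$. Therefore

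$$D_\varepsilon^2\,\Xi=\int_S\Big(\frac{d\pi_\varepsilon}{d\nu}\Big)^2d\nu\le\varepsilon^{-N}e^{-(1-\varepsilon)\rho^2/\varepsilon},\qquad D_\varepsilon^2\ge c\,\varepsilon(1+K)^{-N}e^{-r^2/\varepsilon}.$$

The claim follows because $N\le\sqrt{K/\varepsilon}$. ∎

### A.3. A general second-moment bound

Put $L(u)=\mathbf 1_B(u)\,e^{b(u)}\Lambda(s^*(u))$ and $\ell=\mathbb EL$. The next result allows general $q$, $s_0$, and $w$, so that it can be reused in Appendix B.

**Proposition A.5.** *Let $\varepsilon N_*^2\le K$. Then $c\le\ell\le C$ and*

$$\ell-e^{-\delta/(2\varepsilon)}\le P_\varepsilon/D_\varepsilon\le\ell+\sqrt\Xi.\tag{A.7}$$

*Let $q>0$ be any probability density with respect to $\gamma$, let $|s_0-s^*|\le\delta/(2\varepsilon)$ on $B$, and let $0<w\le1/2$. Then the estimator defined by (2.6)–(2.9) satisfies*

$$\operatorname{CoV}^2\le(1+C\theta)\frac{V+R}{\ell^2}+C\Big(\theta+\frac\Xi w\Big),\qquad \theta=w+e^{-\delta/(2\varepsilon)},\tag{A.8}$$

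*where*

$$V=\min_{x\in\mathbb R}\mathbb E\frac{(L-xq)^2}{q},\qquad R=\mathbb E\Big[\frac{L^2}{q}\big(e^{2(s^*-\hat s)}-1\big)\Big].$$

*Proof.* On $B$, (A.2) and (A.4) give

$$-\Delta-C\varepsilon(1+|u|^4)\le\log L\le\Delta.$$

Lemma A.3 yields $\ell\le C$. It also shows that $\Delta+C\varepsilon(1+|u|^4)$ has mean at most $C$, and that $\gamma(B^c)\le C\varepsilon^2N_*^2\le C\varepsilon$. By Markov's inequality, $L\ge c$ with probability at least $1/2$. Hence $\ell\ge c$.

By (2.3),

$$\pi_\varepsilon(A\cap U)/D_\varepsilon=\ell-\mathbb E[\mathbf 1_Be^b]\,\Lambda(\delta/\varepsilon).$$

The subtracted term is at most $e^{-\delta/(2\varepsilon)}$ by (A.3). The Cauchy–Schwarz inequality gives $\pi_\varepsilon(A\setminus U)\le D_\varepsilon\sqrt\Xi$. This proves (A.7).

On $A\cap U$, Lemma A.2 gives $s\ge s^*\ge\hat s$. Keeping only the local component of the mixture and using (A.4), we obtain

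$$\frac{d\pi_\varepsilon}{d\mu_\varepsilon}\le\frac{D_\varepsilon e^b\Lambda(\hat s)}{(1-w)q}\le\frac{D_\varepsilon L\,e^{2(s^*-\hat s)}}{(1-w)q}.$$

On $A\setminus U$ we keep only the component $w\nu$. Since $\mathbb E[L^2/q]=\ell^2+V$, it follows that

$$\frac{\mathbb EZ_\varepsilon^2}{D_\varepsilon^2}=\frac1{D_\varepsilon^2}\int_A\frac{d\pi_\varepsilon}{d\mu_\varepsilon}\,d\pi_\varepsilon\le\frac{\ell^2+V+R}{1-w}+\frac\Xi w.$$

Divide by $(P_\varepsilon/D_\varepsilon)^2$, use the lower bound in (A.7), and subtract one. ∎

### A.4. Secant IBIS moments

*Proof of (3.1) and Theorem 3.2.* By (2.8), $\mu_\varepsilon$ is equivalent to $\pi_\varepsilon$ and $0\le Z_\varepsilon\le\varepsilon^{-n/2}/w$. So $Z_\varepsilon$ is bounded and unbiased for every $\varepsilon\in(0,1)$.

Now let $\varepsilon\le\varepsilon_0$ and $\varepsilon N_*^2\le K$. Proposition A.5 applies with $s_0=b$, by (A.2) and (A.3). On $B$, put

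$$X:=\log\frac Lq=(b-s^*-a)+\big(s^*+\log\Lambda(s^*)\big)+\log\cosh a.\tag{A.9}$$

By (A.1), the cubic terms in the first bracket cancel. The second bracket is bounded by (A.4). The function $\log\cosh x$ is $1$-Lipschitz and lies between $0$ and $x^2/2$, so the last term is at most $\varepsilon c_3^2/2+C\varepsilon|u|^4$. Moreover, $L\le e^\Delta$ and $e^{-2\Delta}\le q\le2$. Together these give

$$|X|\le C\varepsilon(1+|u|^4+c_3^2),\qquad |e^X-1|\le|X|e^{3\Delta}.\tag{A.10}$$

Take $x=1$ in the definition of $V$. The Cauchy–Schwarz inequality and Lemma A.3 yield

$$V\le2\,\mathbb E[\mathbf 1_BX^2e^{6\Delta}]+2\gamma(B^c)\le C\varepsilon^2N_*^4.$$

Lemma A.2 gives $0\le s^*-\hat s\le\min\{\Delta/2,\ C\varepsilon^{3/2}|u|\Delta^2\}$ on $B$. By Hölder's inequality and Lemma A.3,

$$R\le C\varepsilon^{3/2}\,\mathbb E[\mathbf 1_B|u|\Delta^2e^{5\Delta}]\le C(\varepsilon N_*)^{5/2}.\tag{A.11}$$

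With $w=\varepsilon^3$, the bound (A.8) becomes

$$\operatorname{CoV}(Z_\varepsilon)^2\le C\varepsilon^2N_*^4+C\varepsilon^{-3}\,\Xi.$$

Lemma A.4 and (2.1) complete both proofs. ∎

*Proof of (3.2).* Here the problem is fixed, and constants may depend on it. If $F$ is $C^4$, then for each fixed $u$,

$$s^*=b+\sqrt\varepsilon c_3+\varepsilon c_4+o(\varepsilon),\qquad a=-\sqrt\varepsilon c_3+o(\varepsilon).$$

The second expansion holds because the quartic term cancels in the odd function $a$. By (A.5),

$$s^*+\log\Lambda(s^*)=-\varepsilon\,\frac{b^2+2b+2}{2r^2}+o(\varepsilon).$$

Hence (A.9) gives $X/\varepsilon\to\tilde Q:=Q-r^{-2}$ pointwise, while $q\to1$.

The bounds (A.3) and (A.10) justify dominated convergence, and $\gamma(B^c)$ is exponentially small. For every bounded measurable $\varphi(u)$, we obtain

$$\mathbb E[L\varphi]=\mathbb E[q\varphi]+\varepsilon\,\mathbb E[\tilde Q\varphi]+o(\varepsilon).\tag{A.12}$$

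Taking $\varphi=1$ and using (A.7) gives

$$P_\varepsilon/D_\varepsilon=\ell+O(e^{-c/\varepsilon})=1+\varepsilon\,\mathbb E\tilde Q+o(\varepsilon).\tag{A.13}$$

Similarly, taking $x=1+\varepsilon\mathbb E\tilde Q$ in the definition of $V$ gives $V\le\varepsilon^2\operatorname{Var}_\gamma Q+o(\varepsilon^2)$. With (A.8) and (A.11), this proves the upper bound in (3.2).

For the lower bound, the Cauchy–Schwarz inequality gives

$$\chi^2(\pi_{\varepsilon,z}\|\mu_\varepsilon)\operatorname{Var}_{\mu_\varepsilon}(\varphi)\ge\big(\mathbb E_{\pi_{\varepsilon,z}}\varphi-\mathbb E_{\mu_\varepsilon}\varphi\big)^2.$$

As in the proof of (A.7), $\mathbb E_{\pi_{\varepsilon,z}}\varphi=\mathbb E[L\varphi]/\ell+O(e^{-c/\varepsilon})$. Also $\mathbb E_{\mu_\varepsilon}\varphi=\mathbb E[q\varphi]+O(\varepsilon^3)$. By (A.12), their difference is $\varepsilon\operatorname{Cov}_\gamma(Q,\varphi)+o(\varepsilon)$, while $\operatorname{Var}_{\mu_\varepsilon}\varphi\to\operatorname{Var}_\gamma\varphi$. Let $\varepsilon\downarrow0$, and then let $\varphi\to Q$ in $L^2(\gamma)$. ∎

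### A.5. Defensive pecan IBIS moments

*Proof of Proposition 3.3.* Constants may again depend on the problem. Put $v=s^*-b$. On $A\cap U$, keep only the component $(1-\varepsilon)\mu^{\rm pec}$, and use $f(s)\le e^{-s}$. Integrating over the two branches bounds the contribution of $A\cap U$ to $\mathbb EZ^2/D_\varepsilon^2$ by

$$\frac1{1-\varepsilon}\,\mathbb E\left[\mathbf 1_B\left(\frac{e^{-v_+}}{1-\alpha\sqrt\varepsilon}+\frac{\sqrt\varepsilon}\alpha\int_0^{v_-/\sqrt\varepsilon}\frac{e^{2\sqrt\varepsilon x}}{g(x)}\,dx\right)\right].$$

We have $v/\sqrt\varepsilon\to c_3$ pointwise and $|v|/\sqrt\varepsilon\le C|u|^3$ on $B$. The inner integral is at most a polynomial in $|u|$ times $e^{2\Delta}$. By (A.3) and dominated convergence, the display equals

$$1+(\alpha-m_1+D_g/\alpha)\sqrt\varepsilon+o(\sqrt\varepsilon).$$

The set $A\setminus U$ contributes at most $\Xi/\varepsilon$, which is exponentially small. Finally, (A.10) gives $\ell=\mathbb E[\mathbf 1_Bqe^X]=1+O(\varepsilon)$, so $P_\varepsilon/D_\varepsilon=1+O(\varepsilon)$ by (A.7). ∎

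## Appendix B. Proofs for Section 4

Write $d=N-1$. Constants may now depend on $N$, $k$, and $K$.

### B.1. Proof of Theorem 4.1: upper bound

By the implicit function theorem, $\psi$ has $C^{k,1}$ norm at most $C$ on $\{\|y\|\le2\delta\}$. For an integer $1\le m\le M$, put

$$h=\sqrt\varepsilon/m,\qquad \sigma=h^{k+1}/\varepsilon=\varepsilon^{(k-1)/2}m^{-(k+1)}.$$

The restriction on $M$ gives $\sigma\ge\exp(-C\varepsilon^{-1/4})$. Terms of size $\exp(-c\varepsilon^{-1/3})$ are therefore smaller than any fixed power of $\sigma$.

*Step 1: a grid.* For $j\in\{-(m-1),\dots,m-1\}^d$, let $u_j$ have coordinates $j_i/(m-|j_i|)$, and put $y_j=\sqrt\varepsilon u_j$. Rounding the coordinates of any $u\in\mathbb R^d$ toward zero gives a node $u_{j(u)}$ with

$$\|u_{j(u)}\|\le\|u\|,\qquad \|u-u_{j(u)}\|\le C(1+\|u\|)^2/m.\tag{B.1}$$

Indeed, $x=v/(1-v)$ has derivative $(1+x)^2$ on $[0,1)$. Give each $j\ne0$ a parent $j'$ by decreasing one nonzero $|j_i|$ by one. Then $\|u_{j'}\|\le\|u_j\|$ and $\|y_j-y_{j'}\|\le h(1+\|u_j\|)^2$.

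*Step 2: rough boundary values.* Set $\tau_0=0$ and $\tau_j=\mathcal S(\tau_{j'},y_j)$. We claim that, whenever $\|y_j\|<\delta$,

$$|\tau_j-\psi(y_j)|\le\min\{\delta/4,\ h(1+\|u_j\|)^2\}.$$

Suppose this holds for the parent. Since $\psi$ is $1$-Lipschitz and $|\psi|\le\delta/8$, the starting error $|\tau_{j'}-\psi(y_j)|$ is at most twice the right-hand side. Lemma A.2 halves it, so the claim follows by induction.

*Step 3: local polynomials.* Consider the stencil $\{y_j+h\iota:\iota\in\mathbb N_0^d,\ \sum_i\iota_i\le k\}$. Values on this stencil determine a unique polynomial of degree at most $k$. At each stencil point, apply $\mathcal S$ successively $k$ times, starting from $\tau_j$. Let $p_j$ interpolate the results. Steps 2 and 3 together use at most $C_1m^d$ evaluations.

If $\|y_j\|<\delta$, the initial error at each stencil point is at most $\min\{\delta/2,\ Ch(1+\|u_j\|)^2\}$. By Lemma A.2, each application of $\mathcal S$ decreases the error and squares it up to a constant. Since $2^k\ge k+1$, the final error is at most $Ch^{k+1}(1+\|u_j\|)^{2k+2}$.

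The difference between $p_j$ and the degree-$k$ Taylor polynomial of $\psi$ at $y_j$ obeys the same bound on the stencil. At any other point $y$, that bound grows by a factor of at most $C(1+\|y-y_j\|/h)^k$. Adding the Taylor remainder and using (B.1), we get

$$\big|p_{j(u)}(\sqrt\varepsilon u)/\varepsilon-s^*(u)\big|\le C\sigma(1+\|u\|)^{4k+2}\qquad\text{on }B.\tag{B.2}$$

*Step 4: the proposal.* Let $s_0(u)$ be the point of $[b(u)-1,b(u)+1]$ closest to $p_{j(u)}(\sqrt\varepsilon u)/\varepsilon$, and put $\omega=s_0-s^*$. On $B$ we have $|\omega|\le1+\Delta\le\delta/(2\varepsilon)$.

Where $\Delta\le1$, the interval contains $s^*$, so $|\omega|$ satisfies the bound (B.2). Where $\Delta>1$, (A.2) forces $\|u\|\ge c\varepsilon^{-1/6}$, which has probability at most $\exp(-c\varepsilon^{-1/3})$. Hence $\mathbb E[\mathbf 1_B\omega^4]\le C\sigma^4$. The Cauchy–Schwarz inequality and Lemma A.3 give

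$$\mathbb E[\mathbf 1_B\,\omega^2e^{5|\omega|}]\le C\sigma^2.\tag{B.3}$$

Set $L_0=e^b\Lambda(s_0)$, so that $0<L_0\le e$. Choose $q=L_0/\mathbb EL_0$ and $w=\sigma^2$. Normalizing and sampling $q$ need no further evaluations of $F$.

On $B$, (A.4) gives $|\log(L/L_0)|\le2|\omega|$, and Lemma A.2 gives $0\le s^*-\hat s\le\min\{|\omega|/2,\ C\varepsilon\omega^2\}$. Take $x=\mathbb EL_0$ in the definition of $V$. By (B.3),

$$V\le C\,\mathbb E[\mathbf 1_B\omega^2e^{4|\omega|}]+C\gamma(B^c)\le C\sigma^2,\qquad R\le C\varepsilon\,\mathbb E[\mathbf 1_B\omega^2e^{5|\omega|}]\le C\sigma^2.$$

Proposition A.5 and the uniform part of Lemma A.4 now give $\operatorname{CoV}\le C\sigma$.

Each sample costs four evaluations. Choose $m=\lfloor(M/(2C_1))^{1/d}\rfloor$ and average $\lfloor M/8\rfloor$ independent samples. For $M\ge M_0$, this stays within the budget and gives an unbiased estimator with error at most $C\sigma M^{-1/2}$, which is the claimed rate. ∎

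### B.2. Proof of Theorem 4.1: lower bound

Let $m=\lceil(2M)^{1/d}\rceil$, and define $h$ and $\sigma$ as above. Divide the cube $\sqrt\varepsilon[1,2)^d$ into $m^d$ cells $y_i+h[0,1)^d$. Fix a nonzero smooth $\varphi\ge0$, compactly supported in $(0,1)^d$, whose derivatives of orders $0$ to $k+1$ have norm at most one. For $\vartheta\in\{0,1\}^{m^d}$, let $z=1$ and

$$F_\vartheta(y,x)=x-h^{k+1}\sum_i\vartheta_i\,\varphi\big((y-y_i)/h\big).$$

Each event lies in $\{x\ge1\}$ and contains $(0,1)$, so this point is the instanton and (2.4) holds. Near it, $F_\vartheta=x$. Since $h\le1$, all these problems belong to $\mathcal F_k(K)$, and they give the algorithm the same input data.

Their probabilities are $P(\vartheta)=P(0)-\sum_i\vartheta_ip_i$, where $p_i$ is the mass removed by the $i$th bump. On the cube, the density of $y$ is at least $c\varepsilon^{-d/2}$. On $[1,1+\varepsilon]$, the density of $x$ is at least $cP(0)/\varepsilon$ by Mills' inequality. Since $h^{k+1}\le\varepsilon$, we get

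$$p_i\ge cP(0)\,\sigma m^{-d}.$$

Draw the $\vartheta_i$ as independent fair bits, and fix the random seed of the algorithm. An evaluation, even with all derivatives, depends on at most one bit. Reveal that bit to the algorithm. At the end, at least $m^d/2$ bits are unrevealed, and they are conditionally independent and fair. Therefore

$$\mathbb E\big(\widehat P-P(\vartheta)\big)^2\ge cP(0)^2\sigma^2m^{-d}.$$

Average over the seed and use $P(\vartheta)\le P(0)$. For some $\vartheta$ we obtain $\operatorname{err}\ge c\sigma m^{-d/2}$, which is the claimed rate. ∎

### B.3. Proof of Theorem 4.2

On the event of (4.1), $\|y\|\le1$ implies

$$\|\eta\|^2\ge(1-\|y\|^3/4)^2+\|y\|^2\ge1+\|y\|^2/2,$$

while $\|y\|>1$ implies $\|\eta\|>1$. So $(0,1)$ is the unique instanton, with $r=\lambda=1$, $b=0$, $c_3=T$, and $c_4=0$. In particular, $D_\varepsilon$ does not depend on $T$.

The cubic forms on $\mathbb R^d$ form a space of dimension $J=\binom{N+1}3$. Equip it with the $L^2(\gamma)$ norm $\|\cdot\|_\gamma$. By (A.13), for each fixed $T$,

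$$P_\varepsilon/D_\varepsilon=1+\varepsilon\big(\tfrac12\|T\|_\gamma^2-1\big)+o(\varepsilon).\tag{B.4}$$

Choose $\varrho>0$ so that $\|T\|_\gamma\le\varrho$ implies $|T(y)|\le\|y\|^3/4$. Draw $T$ from the standard Gaussian law on this space, conditioned on $\|T\|_\gamma\le\varrho$.

Fix the seed of the algorithm. Its evaluations reveal at most $J-1$ linear functionals of $T$, each chosen on the basis of the earlier ones. Orthonormalize these functionals as they appear, skip redundant ones, and complete them to a basis. This yields coordinates $x_1,\dots,x_J$ of $T$ such that the $i$th basis vector depends only on $x_1,\dots,x_{i-1}$, and $\widehat P$ depends only on $x_1,\dots,x_{J-1}$.

Under the unconditioned Gaussian law, induction on $i$ shows that the $x_i$ are independent standard normal. (For this purpose, extend the algorithm arbitrarily to all $T$.) Since $\sum x_i^2=\|T\|_\gamma^2$, the vector $x$ under our prior is a standard Gaussian conditioned on the ball of radius $\varrho$, whatever the algorithm.

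Let $Y_\varepsilon$ be the projection of $1+(\widehat P/D_\varepsilon-1)/\varepsilon$ onto $[0,\varrho^2/2]$. Then

$$\mathbb E\big(Y_\varepsilon-\tfrac12\|T\|_\gamma^2\big)^2\ge\tfrac14\,\mathbb E\operatorname{Var}(x_J^2\mid x_1,\dots,x_{J-1})=:c_*>0,$$

with $c_*$ independent of $\varepsilon$ and the seed. The loss is bounded. By the reverse Fatou lemma along a sequence $\varepsilon\downarrow0$, there is a fixed $T$ with

$$\limsup_{\varepsilon\downarrow0}\mathbb E\big[(Y_\varepsilon-\tfrac12\|T\|_\gamma^2)^2\,\big|\,T\big]\ge c_*.$$

Removing the projection can only increase the loss. By (B.4), $\limsup_{\varepsilon\downarrow0}\operatorname{err}/\varepsilon\ge\sqrt{c_*}$.

A gradient reveals at most $d$ linear functionals of $T$, and they determine the value through $T(y)=\frac13\langle y,\nabla T(y)\rangle$. The same proof therefore applies when $Md<J$, that is, when $M<N(N+1)/6$. ∎

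### B.4. Proof of Proposition 4.3

Let $A^\pm=\{s\ge\pm\sqrt\varepsilon T(u)\}$ be the two events. Write $\mathsf H(\pi,\mu)^2=\int(\sqrt{d\pi}-\sqrt{d\mu})^2$ for the squared Hellinger distance. Since $\pi^-$ vanishes off $A^-$,

$$\mathsf H(\pi^+,\pi^-)^2\ge\pi^+(A^+\setminus A^-)=\frac{D_\varepsilon}{\pi_\varepsilon(A^+)}\,\mathbb E\Big[\big(\Lambda(\sqrt\varepsilon T)-\Lambda(-\sqrt\varepsilon T)\big)_+\Big].$$

The prefactor tends to one by (B.4). After division by $\sqrt\varepsilon$, the integrand tends to $2T_-$, and $\mathbb ET_-=\mathbb ET_+$. By Fatou's lemma, the right-hand side is at least $(2\mathbb ET_+-o(1))\sqrt\varepsilon$.

The triangle inequality gives $\max_\pm\mathsf H(\pi^\pm,\mu_\varepsilon)^2\ge\frac14\mathsf H(\pi^+,\pi^-)^2$. Since $\mathrm{KL}\ge\mathsf H^2$, the claim follows. ∎
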